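# Tail-Calibrated Priority Learning for Offline Scheduling in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal scheduling rules for a single-server queue are known when the job distribution is known, but in practice they must be learned from logged jobs that carry features or size predictions. We determine how many logged jobs this takes in a discrete-time queue. Suppose that job sizes have a bounded normalized moment of order $\alpha\ge2$, the load is $\rho$, and the benchmark is a class of priority rules of VC dimension $d$. Then
$$\tilde O\big(d\,(1-\rho)^{-\alpha/(\alpha-1)}\varepsilon^{-2}\big)$$
jobs suffice to come within a factor $1+\varepsilon$ of the best mean response time in the class. In heavy traffic, this is optimal in $d$, $\rho$ and $\varepsilon$ jointly, up to logarithms. The learner needs neither realizability nor knowledge of the load. It builds a new rule satisfying a condition that we call tail calibration. Leaving the class is necessary: for bounded sizes, selecting the better of two given rules can take quadratically more data than competing with both.

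## 1 Introduction

Scheduling can greatly reduce delay in a queue even when job sizes are unknown. If the job distribution is known, mean response time in the M/G/1 queue is minimized by the Gittins rule, which gives each job a priority based on what has been observed about it [5,17]. These observations may include features and learned size predictions, possibly refreshed during service, as in the serving of language models [11,12].

In applications, however, one has a log of past jobs instead of their distribution. Ramakrishna, Harlev and Scully [15] prove a finite-sample guarantee for the Gittins rule built from empirical job sizes. Gast, Gaujal and Obrecht [4] prove asymptotic optimality of a shifted variant for bounded sizes. Moseley et al. [13] make the Gittins rule robust to errors in the size distributions when there are no arrivals. These methods start from an estimate of each job's size distribution, which is not available when jobs have rich features. To our knowledge, the sample complexity with general features has been open, and so has its optimal dependence on the load.

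The standard alternative is to fix a class of rules and select one from data [8]. The difficulty is that the comparison between two rules can depend on the slack $1-\rho$. Estimating the slack to within a constant factor takes order $(1-\rho)^{-2}$ samples, and we show that every selection method can be forced to pay this price.

We avoid it by learning a new priority rule whose values pass a family of calibration tests. Each test examines jobs at the moment when some rule first gives them low priority. Few jobs reach the lowest priorities, but those jobs wait longest, so the tolerance of a test must shrink with the probability of its tail event. A rule that passes these tests competes with the whole class at all loads simultaneously, up to a limit set by the sample size. Our main contribution is the resulting sample complexity (Theorem 3), together with a matching lower bound (Theorem 4) and the separation from selection methods (Theorem 5).

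The proof builds on two lines of work. The queueing identities are discrete-time versions of the work decomposition in [16,17] and the response time formula in [18]. The principle that calibration against a class yields optimality for many objectives comes from multicalibration and omniprediction [9,7,6]. In particular, [14] uses threshold tests and an online-to-batch conversion. Our forecaster uses defensive forecasting [19], randomized rounding [10] and the multiplicative update of [3]. Unlike in supervised omniprediction, the cost here couples different jobs, and the calibrated quantity depends on the forecaster's own later outputs.

## 2 Preliminary

### 2.1 Scheduling with Side Information

A job consists of a size $S\in\{1,2,\dots\}$ and states $X_0,\dots,X_{S-1}$, with an arbitrary joint law. The *age* of a job is the number of service units it has received. The state $X_a$ contains the age $a$ and everything observed about the job up to that age. The scheduler sees only current states.

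Time is slotted. At the start of each slot, a Poisson($\lambda$) number of i.i.d. jobs arrive in random order. The server then gives one unit of service to one job, if any is present. We write
$$\mu=\mathbb E S,\qquad \rho=\lambda\mu<1,\qquad \delta=1-\rho .$$

A *priority rule* $f$ maps a state to a real number. It may also use a private random seed, drawn independently for each job, which we then regard as part of the state. We write $f_a=f(X_a)$. The server chooses a job of highest priority, and breaks ties in favor of the earliest arrival. Let $T(f)$ be the steady-state mean response time.

**Assumption 1.** $\|S\|_\alpha\le C\mu$ for some $\alpha\in[2,\infty]$ and $C\ge1$.

We set
$$\kappa=\delta^{-\alpha/(\alpha-1)},$$
with $\kappa=1/\delta$ for $\alpha=\infty$. Constants denoted by $c,c'$ or hidden in $\lesssim$ depend only on $\alpha$ and $C$.

### 2.2 Offline Learning of Priority Rules

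The learner receives $2n$ i.i.d. completed jobs, where $n\ge2$, and outputs a priority rule $h$. The benchmark is $\inf_{f\in\mathcal F}T(f)$ for a given class $\mathcal F$ of deterministic rules. The output need not belong to $\mathcal F$, but it is fixed before deployment. Otherwise a scheduler could learn from live traffic at no cost to its long-run average.

**Assumption 2.** The learner knows an integer $H\ge2$ with $\mathbb P(S>H)\le1/n$.

Any $H\ge C\mu\sqrt n$ works, and $H$ will enter only through logarithms.

A *lower set* is $\emptyset$, $\mathbb R$, or an open or closed left half-line. For an age $t<H$ and a lower set $\Lambda$, the associated *passage time* of a rule $f$ is
$$\tau=\min\{a:\ t\le a<\min(S,H),\ f_a\in\Lambda\},\qquad \min\emptyset=\infty .$$
Let $\mathcal T$ be the family of passage times of rules in $\mathcal F$. Let $\Pi$ be the largest number of distinct value vectors that $\mathcal T$ induces on any $2n$ jobs. We make the usual measurability assumptions of VC theory. Three examples are as follows.

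- If the sets $\{f\le\theta\}$, for $f\in\mathcal F$ and $\theta\in\mathbb R$, have VC dimension $d$, then $\Pi\le H(2nH+1)^d$ by Sauer's lemma. We call $d$ the VC dimension of $\mathcal F$.
- If $\mathcal F$ is finite, then $\Pi\le|\mathcal F|H(2nH+1)$.
- If each job has one of $K$ labels and $\mathcal F$ contains all functions of label and age, then $\Pi\le(H+1)^K$. This class includes the Gittins rule.

## 3 Tail-Calibrated Priority Learning

### 3.1 Analysis of Priority Rules

We first identify the property that a learned rule needs. All omitted proofs are in Appendix A.

Let $G$ be a set of states. The *$G$-work* of a job is the number of consecutive units, starting from its current age, for which its state lies in $G$. Let $Q_G$ be the total $G$-work present in a slot, after arrivals.

For a single job, let $L_0\ge0$ be its $G$-work at age $0$, and let $L_1,L_2,\dots$ be the lengths of its later maximal runs in $G$. Define
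$$\rho_G=\lambda\mathbb E L_0,\qquad \Psi_G=L_0^2+\sum_{i\ge1}L_i(L_i+1),\qquad V(G)=\frac{\lambda\mathbb E\Psi_G}{2(1-\rho_G)} .$$

**Lemma 1 (Conservation of Work).** Under every priority rule, $\mathbb E Q_G\ge V(G)+\rho_G/2$. Equality holds if the rule serves a job in $G$ whenever one is present.

Condition on a job, including its size, states and seed. Let $T^f_a$ be the expected time from its arrival until it has received $a+1$ units under $f$. Thus $T(f)=\mathbb E T^f_{S-1}$.

**Lemma 2 (Response Time).** Define
$$B(\theta)=\frac1{1-\rho_{\{f>\theta\}}},\qquad A(\theta)=1+\Big(V(\{f\ge\theta\})+\tfrac12\rho_{\{f>\theta\}}\Big)B(\theta).$$
Then
$$T_a^f=A\Big(\min_{0\le b\le a}f_b\Big)+\sum_{t=1}^aB\Big(\min_{t\le b\le a}f_b\Big).\tag{1}$$
Both functions are nonincreasing, $B\le1/\delta$, and $A\le\bar A:=2C^2\mu/\delta^2$.

Let $\omega^f_a=T^f_a-T^f_{a-1}$, with $T_{-1}^f=0$, be the expected time spent at age $a$. Suppose that a job carries a nonnegative weight $z_a$ at age $a$, which may depend on the whole job. By the weighted form of Little's law, the mean total weight present is
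$$\lambda\,\mathbb E\sum_{a<S}\omega_a^fz_a .\tag{2}$$

Now let $h$ be a rule with values in $[0,1]$, and define
$$Z^h_a=\sum_{t=a}^{S-1}\ \min_{a\le b\le t}h_b .$$
This is the integral over $\theta\in(0,1]$ of the job's $\{h\ge\theta\}$-work. Hence, for every rule $f$,
$$\lambda\,\mathbb E\sum_{a<S}\omega^f_aZ^h_a=\int_0^1\mathbb E_f\,Q_{\{h\ge\theta\}}\,d\theta\ \ge\ \lambda\,\mathbb E\sum_{a<S}\omega^h_aZ^h_a,\tag{3}$$
where $\mathbb E_f$ refers to the steady state under $f$. The inequality holds because $h$ attains equality in Lemma 1 for every $\theta$.

If $Z_a^h$ had conditional mean one in every state, (3) would give $T(h)\le T(f)$. This is the known representation property of the Gittins index [1,16]. We need it only on average at passage times.

**Definition 1 (Tail Calibration).** Let $h$ take values in $[0,1]$. Suppose that along each job it is positive before an age $\sigma$, where $1\le\sigma\le\min(S,H)$, and zero from then on. We call $h$ *$\xi$-tail-calibrated* for $\mathcal F$ if $\mathbb P(\sigma<S)\le\xi^2$ and
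$$\big|\mathbb E\big[(1-Z^h_\tau)\,\mathbf 1\{\tau<\sigma\}\big]\big|\le\xi\sqrt{\mathbb P(\tau<\sigma)}\tag{4}$$
for every passage time $\tau$ of every rule in $\mathcal F\cup\{h\}$.

This definition concerns a single job and does not involve $\lambda$.

**Theorem 1 (Near-Optimality of Tail-Calibrated Rules).** Let Assumption 1 hold, and let $h$ be $\xi$-tail-calibrated for $\mathcal F$. At every load with $\xi\sqrt\kappa\log H\le c$,
$$T(h)\le\big(1+c'\xi\sqrt\kappa\log H\big)\inf_{f\in\mathcal F}T(f).$$

The square root in (4) is what gives the optimal load dependence. With a uniform tolerance $\xi$, the same proof would produce $\kappa$ in place of $\sqrt\kappa$.

### 3.2 Guarded Forecaster

Set $k=\lceil\log_2(nH)\rceil$ and $M=nH$. Our forecaster processes a job one age at a time and chooses numbers $\gamma_a\in[1/H,1]$ until a stopping age $\sigma$. With a seed $U$ uniform on $[0,1)$, its priorities are
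$$h_a=\lfloor M\gamma_a+U\rfloor/M\quad(a<\sigma),\qquad h_a=0\quad(a\ge\sigma).\tag{5}$$
Neither $\gamma$ nor $\sigma$ depends on $U$. For $a<\sigma$, put
$$Z_a=\sum_{t=a}^{\sigma-1}\min_{a\le b\le t}\gamma_b .$$
Then $|Z_a-Z_a^h|\le H/M=1/n$.

**Guard.** Without further care $Z_a$ could be as large as $H$, which would make the sample complexity polynomial in $H$. We prevent this as follows. Let $\nu(a)$ be the least $a'>a$, if there is one, such that
$$\sum_{t=a}^{a'-1}\min_{a\le b\le t}\gamma_b\ge2 .$$
Define the *depth* of age $b$ by
$$\ell_b=\max\big(\{0\}\cup\{\ell_a+1:\nu(a)=b\}\big).$$
It depends only on $\gamma_0,\dots,\gamma_{b-1}$. Let $\sigma$ be the first $b$ with $b=S$, $b=H$ or $\ell_b=k$.

**Lemma 3 (Guard).** For any choices of the $\gamma_a$, we have $0\le Z_a\le3k$ for all $a<\sigma$, and
$$g_0:=\mathbf 1\{\ell_\sigma=k\}-\frac1n\ \le\ \sum_{a<\sigma}2^{\ell_a-k}(Z_a-1).$$

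The second inequality lets us control the probability that the guard stops a job by one additional test.

**Tests.** From the first $n$ jobs, form $\mathcal T_0\subseteq\mathcal T$ by keeping one passage time for each value vector on those jobs. A test $j$ is specified by numbers $\varphi_{j,a}\ge0$ with $\sum_a\varphi_{j,a}\le1$. There are two kinds.

1. For $\tau\in\mathcal T_0$, let $\varphi_{j,a}=\mathbf 1\{\tau=a\}$.
2. For $0\le t<H$ and $l\in\{0,\dots,M\}$, let $\varphi_{j,a}=\Phi_a-\Phi_{a-1}$. Here $\Phi_a=0$ for $a<t$, and otherwise $\Phi_a$ is $l+1-M\min_{t\le b\le a}\gamma_b$ clipped to $[0,1]$.

In the second kind, $\varphi_{j,a}$ is the probability over $U$ that $a$ is the first age from $t$ on with $h_a\le l/M$. In both kinds, $\varphi_{j,a}$ is a continuous function of $\gamma_a$ that is known at age $a$. The payoff of test $j$ on a job is
$$g_j=\sum_{a<\sigma}\varphi_{j,a}(1-Z_a).$$

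**Forecast.** The forecaster has a positive weight $w_0$, and a positive weight $w_{j,\eta}$ for each test $j$ and each $\eta\in\{\pm2^{-i}/(6k):0\le i\le k\}$. At age $a<\sigma$, it forms
$$\psi_a(\gamma)=\sum_{j,\eta}\eta\,w_{j,\eta}\,\varphi_{j,a}(\gamma)-\tfrac14w_0\,2^{\ell_a-k}.$$
It sets $\gamma_a=1$ if $\psi_a(1)\ge0$. Otherwise it sets $\gamma_a=1/H$ if $\psi_a(1/H)\le0$. Otherwise it takes the smallest zero of $\psi_a$ in $[1/H,1]$.

In the first case $Z_a\ge1$, and in the second $Z_a\le1$. Therefore, whatever happens at later ages,
$$\psi_a(\gamma_a)(1-Z_a)\le0 .\tag{6}$$

### 3.3 Agnostic Learning via Calibration

**Training.** Set all weights to one. Run the forecaster on the remaining $n$ jobs in turn. After each job, update
$$w_{j,\eta}\leftarrow w_{j,\eta}(1+\eta g_j),\qquad w_0\leftarrow w_0(1+g_0/4).$$

**Deployment.** Each arriving job draws a seed $(I,U)$, where $I$ is uniform on $\{1,\dots,n\}$ and independent of $U$. It receives the priorities (5), computed with the weights that were used for the $I$-th training job. This defines the output $h$.

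For $\beta\in(0,1/2]$, let $D=\log\Pi+\log(nH/\beta)$.

**Theorem 2 (Calibration of the Learned Rule).** Under Assumption 2, with probability at least $1-\beta$, the output $h$ is $\xi$-tail-calibrated for $\mathcal F$ with $\xi=O(k\sqrt{D/n})$.

Since $\log H\le k$, Theorems 1 and 2 give our main result.

**Theorem 3 (Sample Complexity of Offline Scheduling).** Let Assumptions 1 and 2 hold. With probability at least $1-\beta$, simultaneously for all loads with $n\ge c\,k^4D\kappa$,
$$T(h)\le\left(1+c'k^2\sqrt{\frac{D}{n\,(1-\rho)^{\alpha/(\alpha-1)}}}\right)\inf_{f\in\mathcal F}T(f).$$

Thus $\tilde O(d\kappa/\varepsilon^2)$ jobs suffice for a class of VC dimension $d\ge1$. With $K$ labels, $\tilde O(K\kappa/\varepsilon^2)$ jobs suffice to compete with the Gittins rule. The learner uses none of $\lambda$, $\alpha$ and $C$, apart from the crude bound $H$.

Each $\psi_a$ is piecewise linear. For a finite class, training and deployment therefore take a number of arithmetic operations and rule evaluations polynomial in $n$, $H$ and $|\mathcal F|$.

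## 4 Lower Bounds

The next theorem shows that Theorem 3 is tight even in the realizable case with known load. It covers every learner whose output is a priority rule, with or without private seeds.

**Theorem 4 (Minimax Lower Bound).** Let $\alpha\in[2,\infty]$, $0<\delta\le1/100$ and $K,n\ge1$. There exist an arrival rate, a class $\mathcal F$ of $2^K$ rules, and $2^K$ job laws with the following properties.

Each law has load $1-\delta$, has sizes at most $1/\delta$, and satisfies Assumption 1 with $C=2$. For each law, $\mathcal F$ contains a rule that is optimal among all priority rules. For every learner using $n$ jobs, there is one of these laws under which, with probability at least $1/4$, its output satisfies
$$T(h)\ge\left(1+\frac{c}{\log^{3/2}(1/\delta)}\min\Big\{1,\sqrt{K\kappa/n}\Big\}\right)\min_{f\in\mathcal F}T(f).$$

A class of $2^K$ rules has VC dimension $O(K)$. Hence, for $\rho\ge0.99$, $\varepsilon<c\log^{-3/2}(1/\delta)$ and $d$ above an absolute constant, the minimax sample complexity over classes of VC dimension $d$ is
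$$\tilde\Theta\big(d\,(1-\rho)^{-\alpha/(\alpha-1)}\varepsilon^{-2}\big).$$

For $\alpha>2$, no method that selects a member of $\mathcal F$ attains this bound.

**Theorem 5 (Cost of Selecting from the Class).** Let $\lambda=2/3$. There is a class of two rules such that the following holds for all sufficiently small $\delta>0$. There are two job laws with $S\le2$, of loads $1-\delta$ and $1-4\delta$. Any learner that selects one of the two rules from $n\le c\delta^{-2}$ jobs has, under one of these laws and with probability at least $1/4$, a mean response time at least $6/5$ times that of the other rule.

On the same instances, Theorem 3 with $\alpha=\infty$ reaches any fixed ratio above one from $\tilde O(1/\delta)$ jobs.

## 5 Conclusion

We determined, up to logarithms, the heavy-traffic sample complexity of learning priority rules from logged jobs with arbitrary side information. The optimal rate is attained by tail calibration, which can be enforced on individual jobs without simulating the queue or knowing its load.

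Our results concern one server, discrete service units and sizes of finite variance. The learner also enumerates a cover of the class, so an oracle-efficient version for large classes remains open.

## A Proofs

### A.1 Proof of Lemma 1

The total work is the same reflected random walk under every rule. Since $\rho<1$ and $\mathbb ES^2<\infty$, it has finite stationary mean. The idle slots are regeneration times with finite mean spacing.

Write $Q=Q_G$. Let $\chi$ indicate that a job in $G$ is served. If the served job is outside $G$, let $R$ be its $G$-work after service, and otherwise let $R=0$. In the next slot,
$$Q'=Q-\chi+R+Y,$$
where $Y$ is the $G$-work of the new arrivals. The variable $Y$ is independent of $(Q,\chi,R)$, with $\mathbb EY=\rho_G$ and $\mathbb EY^2=\lambda\mathbb EL_0^2+\rho_G^2$.

Every unit of every job is served exactly once, so
$$\mathbb E\chi=\lambda\mathbb E\sum_{i\ge0}L_i,\qquad \mathbb ER=\lambda\mathbb E\sum_{i\ge1}L_i,\qquad \mathbb ER^2=\lambda\mathbb E\sum_{i\ge1}L_i^2 .$$
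Using $\chi R=0$, we get
$$\mathbb E(Y+R-\chi)^2=\lambda\mathbb E\Psi_G+\rho_G(1-\rho_G).$$

The increments $Q'^2-Q^2=2Q(Y+R-\chi)+(Y+R-\chi)^2$ sum to zero over a regeneration cycle. The term $QR$ is nonnegative and all the other terms are integrable. The stationary mean of the increment is therefore zero, which gives
$$\mathbb EQ=V(G)+\frac{\rho_G}2+\frac{\mathbb E[Q(1-\chi+R)]}{1-\rho_G}.$$
The last term is nonnegative. It vanishes if $Q>0$ implies $\chi=1$. ∎

### A.2 Proof of Lemma 2

Tag a job and fix $a$. The map $t\mapsto\min_{t\le b\le a}f_b$ is nondecreasing on $\{0,\dots,a\}$. Split this set into the maximal blocks on which the map is constant.

Consider a block with $m$ ages and value $\theta$, and let $N$ be the number of slots that the tagged job spends at these ages. Its mean is finite, since $N$ is bounded by the remaining busy period. Throughout these slots the tagged job has priority at least $\theta$. In the last of them it is served at priority exactly $\theta$. This determines the service given to other jobs during the block:

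- A later job that arrives during the block receives exactly its initial $\{f>\theta\}$-work.
- In the first block, an earlier job receives exactly the $\{f\ge\theta\}$-work it has when the tagged job arrives.
- A job left over from a preceding block receives nothing, since its priority is at most that block's value, which is below $\theta$.

Write $r=\rho_{\{f>\theta\}}$. For a block other than the first, Wald's identity gives $\mathbb EN=m+r\,\mathbb EN$. Thus $\mathbb EN=mB(\theta)$.

For the first block, let $G=\{f\ge\theta\}$. By Lemma 1, the mean $G$-work before the arrivals of a slot is $V(G)-\rho_G/2$. The tagged job's own batch contains on average $\lambda/2$ earlier jobs and $\lambda/2$ later jobs. Hence
$$\mathbb EN=m+V(G)+r(\mathbb EN-\tfrac12),$$
that is, $\mathbb EN=A(\theta)+(m-1)B(\theta)$. Summing over blocks gives (1).

The quantity $\Psi_G$ equals $L_0$ plus twice the number of pairs $1\le s\le t<S$ with $X_s,\dots,X_t\in G$. It therefore increases with $G$ and is at most $S^2$. Since $\rho_G$ also increases with $G$, both $A$ and $B$ are nonincreasing. The stated bounds follow from $1-\rho_G\ge\delta$ and $\lambda\mathbb ES^2\le C^2\mu$. ∎

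### A.3 Proof of Theorem 1

**Step 1: a lower bound for every rule $g$.** Let $x=\lceil\mu(2C^\alpha/\delta)^{1/(\alpha-1)}\rceil$, or $x=\lceil C\mu\rceil$ if $\alpha=\infty$. Then $x\lesssim\mu\delta\kappa$. Also $\mathbb E(S-x)_+\le\mu\delta/2$, because $(S-x)_+\le S^\alpha/x^{\alpha-1}$ for finite $\alpha$.

Let $G$ be the set of states of age below $x$. Then $1-\rho_G\le3\delta/2$ and $\mathbb E\Psi_G=\mathbb E\min(S,x)^2\ge\mu^2/4$. Each job has $G$-work at most $x$, so Lemma 1 gives
$$x\lambda T(g)\ge V(G)\ge\frac{\lambda\mu^2}{12\delta}.$$
Thus $\mu/\delta^2\lesssim\kappa T(g)$. Combining this with $T(g)\ge\mu$ and $\|S\|_2\le C\mu$ yields
$$\bar A\lesssim\kappa\,T(g),\qquad \|S\|_2/\delta\lesssim\sqrt\kappa\,T(g).\tag{7}$$

**Step 2: waiting times are mixtures of passage times.** Fix $g\in\mathcal F\cup\{h\}$, with its functions $A$ and $B$ from Lemma 2. Put $(A_0,\bar A_0)=(A,\bar A)$, and $(A_t,\bar A_t)=(B,1/\delta)$ for $t\ge1$.

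The set $\{\theta:A_t(\theta)>y\}$ is a lower set. Let $\tau_{t,y}$ be the passage time of $g$ into it from age $t$. For $a<\sigma$, formula (1) becomes
$$T_a^g=\sum_{t<H}\int_0^{\bar A_t}\mathbf 1\{\tau_{t,y}\le a\}\,dy,\qquad\text{so}\qquad \omega_a^g=\sum_{t<H}\int_0^{\bar A_t}\mathbf 1\{\tau_{t,y}=a\}\,dy .$$
By (4),
$$\mathrm{Err}(g):=\Big|\mathbb E\sum_{a<\sigma}\omega^g_a(1-Z_a^h)\Big|\le\xi\sum_{t<H}\int_0^{\bar A_t}\sqrt{\mathbb P(\tau_{t,y}<\sigma)}\,dy .$$

We have $\int_0^{\bar A}\mathbb P(\tau_{0,y}<\sigma)\,dy\le T(g)$. By Cauchy–Schwarz, the integral for $t=0$ is therefore at most $\sqrt{\bar AT(g)}$. For $t\ge1$, we have $\mathbb P(\tau_{t,y}<\sigma)\le\mathbb P(S>t)\le\|S\|_2^2/t^2$. Writing $\zeta=\xi\sqrt\kappa\log H$ and using (7), we obtain
$$\mathrm{Err}(g)\le\xi\Big(\sqrt{\bar AT(g)}+\frac{\|S\|_2}{\delta}(1+\log H)\Big)\lesssim\zeta\,T(g).\tag{8}$$

**Step 3: stopped jobs.** By (1), $T^h_{S-1}\le\bar A+S/\delta$. Since $\mathbb P(\sigma<S)\le\xi^2$, Cauchy–Schwarz and (7) give, for $\zeta\le1$,
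$$\mathbb E\sum_{\sigma\le a<S}\omega_a^h\le\bar A\xi^2+\frac{\|S\|_2\,\xi}{\delta}\lesssim\zeta\,T(h).\tag{9}$$

**Step 4: comparison.** Recall that $Z_a^h=0$ for $a\ge\sigma$. For $f\in\mathcal F$, the bounds (8), (9) and (3) give
$$(1-O(\zeta))\,T(h)\le\mathbb E\sum_{a<S}\omega_a^hZ_a^h\le\mathbb E\sum_{a<S}\omega_a^fZ_a^h\le(1+O(\zeta))\,T(f).$$
All of these quantities are finite. Rearranging for small $\zeta$ proves the theorem. ∎

### A.4 Proof of Lemma 3

Fix $a<\sigma$. Split $\{a,\dots,\sigma-1\}$ into blocks starting at $a,\nu(a),\nu(\nu(a)),\dots$. The depths of these starting ages strictly increase and lie in $\{0,\dots,k-1\}$, so there are at most $k$ blocks.

Restarting the running minimum at the start of a block can only increase it. By the definition of $\nu$, and since $\gamma_b\le1$, each block then contributes at most $3$ to $Z_a$. Thus $Z_a\le3k$.

Next, every $b\le\sigma$ with $\ell_b\ge1$ has a parent $a$ with $\nu(a)=b$ and $\ell_a=\ell_b-1$. This parent satisfies $Z_a\ge2$, and distinct ages have distinct parents. Therefore
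$$\sum_{a<\sigma}2^{\ell_a}Z_a\ge\sum_{b\le\sigma:\ \ell_b\ge1}2^{\ell_b}\ge\sum_{b<\sigma}2^{\ell_b}-H+2^k\mathbf 1\{\ell_\sigma=k\}.$$
Rearrange, divide by $2^k$, and use $H2^{-k}\le1/n$. ∎

### A.5 Proof of Theorem 2

Let $u=c_0D/n$ for a sufficiently large absolute constant $c_0$. In particular, $u\ge1/n$.

**Step 1: the cover.** We use the $\varepsilon$-net theorem [2]. Suppose that a family of sets has at most $\Gamma$ traces on any $2n$ points, and that $nu\ge8$. Then, except with probability $2\Gamma\,2^{-nu/2}$, every member of probability at least $u$ contains one of $n$ i.i.d. samples.

Apply this to the sets $\{\tau\ne\tau'\}$ for $\tau,\tau'\in\mathcal T$, where $\Gamma\le\Pi^2$. With probability at least $1-\beta/2$, every $\tau\in\mathcal T$ has a representative $\tau'\in\mathcal T_0$ with
$$\mathbb P(\tau\ne\tau')\le u.\tag{10}$$
We condition on the first $n$ jobs from now on.

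**Step 2: the total weight does not increase.** By Lemma 3, $|g_j|\le3k\sum_{a<\sigma}\varphi_{j,a}\le 3k$. Every update therefore multiplies a weight by $1+y$ for some $|y|\le1/2$. By Lemma 3 and (6), the change of the total weight on one job is
$$\sum_{j,\eta}\eta\,w_{j,\eta}\,g_j+\tfrac14w_0g_0\le\sum_{a<\sigma}\psi_a(\gamma_a)(1-Z_a)\le0 .$$
Each final weight is thus at most the number $N_0$ of weights, and
$$N_0\le1+2(k+1)\big(\Pi+H(M+1)\big).$$

**Step 3: passing to the population.** Fix one weight, with update factors $1+y_1,\dots,1+y_n$. Let $\mathbb E_i$ denote expectation given the jobs before the $i$-th training job. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Hence
$$\prod_{i=1}^n(1+y_i)^{-1}\exp\big(\mathbb E_iy_i-2\,\mathbb E_iy_i^2\big)$$
has mean at most one. Apply Markov's inequality, a union bound and Step 2. With probability at least $1-\beta/2$, every weight satisfies
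$$\frac1n\sum_{i=1}^n\big(\mathbb E_iy_i-2\,\mathbb E_iy_i^2\big)\le\frac{\log(2N_0^2/\beta)}n\le u .$$
The average of the $\mathbb E_i$ is exactly the expectation over a fresh job and its seed $I$. Under the deployed rule, the variable $y$ of each weight therefore satisfies
$$\mathbb Ey\le2\,\mathbb Ey^2+u.\tag{11}$$

**Step 4: stopping is rare.** Let $p=\mathbb P(\ell_\sigma=k)$. For $y=g_0/4$, inequality (11) gives
$$\frac{p-1/n}4\le\frac{p+1/n^2}8+u.$$
Thus $p\le11u$. By Assumption 2, $\mathbb P(\sigma<S)\le12u$.

**Step 5: the tests.** Let $p_j=\mathbb E\sum_{a<\sigma}\varphi_{j,a}$, so that $\mathbb Eg_j^2\le9k^2p_j$. Applying (11) with $\eta=\pm s/(6k)$ gives
$$|\mathbb Eg_j|\le k\,(3sp_j+6u/s)\qquad\text{for } s\in\{1,\tfrac12,\dots,2^{-k}\}.$$
If $p_j>u$, choose $s$ between $\sqrt{u/p_j}$ and $2\sqrt{u/p_j}$. This is possible because $2^{-k}\le\sqrt{u/p_j}<1$. If $p_j\le u$, use $|\mathbb Eg_j|\le3kp_j$ instead. In both cases,
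$$|\mathbb Eg_j|\le12k\sqrt{p_ju}.\tag{12}$$

Now let $\tau$ be a passage time of a rule in $\mathcal F\cup\{h\}$. Put
$$p=\mathbb P(\tau<\sigma),\qquad e=\big|\mathbb E[(1-Z_\tau)\mathbf 1\{\tau<\sigma\}]\big|.$$

Suppose that $\tau$ belongs to $h$. Since $h$ takes values in $\{0,1/M,\dots,1\}$, either $\tau\equiv\infty$ or averaging over $U$ turns $\tau$ into a test of the second kind. Then (12) bounds $e$ directly.

Suppose that $\tau\in\mathcal T$. Then (10) and (12) give $e=O(k(\sqrt{pu}+u))$. Together with the trivial bound $e\le3kp$, this gives $e=O(k\sqrt{pu})$.

Finally, replacing $Z_\tau$ by $Z^h_\tau$ changes $e$ by at most $p/n\le\sqrt{pu}$. This proves (4) with $\xi=O(k\sqrt u)$, and Step 4 gives the other condition of Definition 1. ∎

### A.6 Proof of Theorem 4

**Step 1: the instances.** For finite $\alpha$, let $J\ge0$ be the largest integer with
$$(J+1)\,\delta\,2^{J(\alpha-1)}\le1/100.$$
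For $\alpha=\infty$, let $J=0$. Put $x=2^J$. Then $\delta x\le1/100$ and $J+2\lesssim\log(1/\delta)$. By the maximality of $J$, or directly if $\alpha=\infty$, we have $x\gtrsim\delta\kappa/\log(1/\delta)$.

The state of a job is its label and its age. Let $0<\Delta\le1/100$, to be chosen in Step 5. For $v\in\{\pm\}^K$, define a law $P_v$ and an arrival rate as follows.

- For $1\le j\le J$, label $j$ has size $2^j$ and contributes load $b_j=\delta\,2^{(J-j)(\alpha-1)}$.
- There are $2K$ *special* labels $(i,\pm)$, each with arrival rate $40\delta/(3xK)$ and sizes in $\{x,2x\}$. The label $(i,v_i)$ is *slow* and has size $2x$ with probability $(1+\Delta)/2$. The label $(i,-v_i)$ is *fast* and has size $2x$ with probability $(1-\Delta)/2$.
- Label $0$ has size $1$ and brings the total load to $1-\delta$.

The special labels have total load $40\delta$, of which at least $20\delta$ is slow. Since $\sum_jb_j\le1/100$, label $0$ has load at least $1/2$. Hence $1/2\le\lambda\le1$ and $1\le\mu\le2$. For finite $\alpha$,
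$$\lambda\mathbb ES^\alpha\le1+J\delta x^{\alpha-1}+40\delta(2x)^{\alpha-1}\le1.01+0.2\cdot2^\alpha .$$
It follows that $\|S\|_\alpha\le2$, which also holds for $\alpha=\infty$. So Assumption 1 holds with $C=2$.

Let $P_0$ be the law obtained with $\Delta=0$. The arrival rate and the marginal law of $S$ are the same under $P_0$ and every $P_v$. By Lemma 1 with $G$ equal to all states, so is the mean total work
$$\bar Q=\frac{\lambda\mathbb ES^2}{2\delta}+\frac\rho2\ge\frac{0.49}\delta .$$
The probability $q$ that a job is special does not depend on $v$ or $\Delta$, and it satisfies
$$q\lesssim\delta/x\lesssim\log(1/\delta)/\kappa.\tag{13}$$

**Step 2: the optimal rules.** We define a rule $f^v$. If label and age determine the remaining size, the priority is the reciprocal of that size. For a special job of age $a<x$ whose label has probability $p$ of size $2x$, the priority is the unique solution $\gamma\in(0,1]$ of
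$$(x-a)\gamma+p\,x\min(\gamma,1/x)=1 .$$
This solution increases with $a$, and it equals $1/((1+p)x)$ at $a=0$. In particular, every job has its lowest priority at age $0$. Let $\mathcal F=\{f^v:v\in\{\pm\}^K\}$.

By construction, $\mathbb E[Z_a^{f^v}\mid\text{label},\,S>a]=1$ under $P_v$. For any rule $h$, formula (1) shows that $\omega_a^h$ depends only on the label, the seed and $a$. The equality in (3) therefore reads
$$\lambda T(h)=\int_0^1\mathbb E_h\,Q_{\{f^v\ge\theta\}}\,d\theta .\tag{14}$$
By Lemma 1, $f^v$ minimizes the integrand for every $\theta$, so it is optimal.

To bound its cost, consider the static rule that orders the labels as $0,1,\dots,J$ and puts all special jobs last. Let $y_j$ be one minus the load of labels $0,\dots,j$. Then $y_0\ge\delta x/2$, and $y_j\gtrsim b_j$ for $j\ge1$. Using Lemma 2 and $\lambda\mathbb ES^2\le4$, we bound the mean numbers of jobs present:

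- Label $0$ contributes $O(1+1/y_0)$.
- Label $j\ge1$ contributes $O\big(b_j2^{-j}(y_j^{-2}+2^j/y_j)\big)=O\big(1+1/(2^jb_j)\big)$.
- The special labels together contribute $O\big((\delta/x)(\delta^{-2}+x/\delta)\big)$.

Since $2^jb_j\ge\delta x$ and $\delta x\le1$, each of these terms is $O(1/(\delta x))$. Therefore
$$\lambda T(f^v)\lesssim\frac{\log(1/\delta)}{\delta x}.\tag{15}$$

**Step 3: a good rule must leave most of the work in slow jobs.** Consider the thresholds
$$\frac2{(3+\Delta)x}<\theta\le\frac2{(3-\Delta)x},$$
which form an interval of length at least $4\Delta/(9x)$. Let $G=\{f^v\ge\theta\}$ for such a $\theta$.

Slow jobs start outside $G$, so $1-\rho_G\ge21\delta$ and
$$\mathbb E_{f^v}Q_G\le\bar Q/21+1/2\le0.1\,\bar Q .$$
All states of all other jobs lie in $G$. Let $W_v(h)$ be the mean remaining work of slow jobs under $h$ and $P_v$. Then $\mathbb E_hQ_G\ge\bar Q-W_v(h)$. By (14) and (15),
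$$W_v(h)\le0.84\,\bar Q\quad\Longrightarrow\quad\frac{T(h)}{T(f^v)}-1\gtrsim\frac{\Delta}{\log(1/\delta)}.\tag{16}$$

**Step 4: comparison with $P_0$.** By (2) and summation by parts, the mean remaining work of a label $l$ is
$$\lambda\,\mathbb E\Big[\mathbf 1\{\text{label}=l\}\sum_{a<S}T_a^h\Big].$$
Denote its value under $P_0$ by $W_0(h;l)$.

The density of $P_v$ with respect to $P_0$ lies in $[1-\Delta,1+\Delta]$, and this remains true when seeds are included. For every set of states $G$, each of
$$\rho_G,\qquad \mathbb E\Psi_G,\qquad 1-\rho_G=\delta+\lambda\mathbb E(S-L_0)$$
therefore changes by a factor in that interval. The last expression is the reason for giving all instances the same load. By Lemma 2, each $T_a^h$ grows by a factor of at most $(1-\Delta)^{-3}$. Hence
$$W_v(h)\le(1-\Delta)^{-4}\sum_{i=1}^KW_0(h;(i,v_i))\le1.05\sum_{i=1}^KW_0(h;(i,v_i)).\tag{17}$$

The values $W_0(h;l)$ sum to $\bar Q$. Under $P_0$, each special label has load $20\delta/K$, so Lemma 2 also gives
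$$W_0(h;l)\le\frac{20\delta}K\Big(\bar A+\frac{2x}\delta\Big)\lesssim\frac{\bar Q}K\qquad\text{for special }l.\tag{18}$$

**Step 5: the data do not identify the slow labels.** Draw $v$ uniformly, and let $\pi_i$ be the posterior probability that $v_i=+$ given the $n$ jobs. Flipping $v_i$ changes the law of the data by a Kullback–Leibler divergence of
$$\frac{nq}K\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3nq\Delta^2}K .$$
The quantity $\mathbb E|\pi_i-1/2|$ is half the total variation distance between the laws of the data given $v_i=+$ and given $v_i=-$. By convexity and Pinsker's inequality, it is at most $\Delta\sqrt{nq/K}$.

Given the data, the output $h$ is independent of $v$. Using (18), we get
$$\mathbb E\sum_iW_0(h;(i,v_i))\le\bar Q\Big(\frac12+O\big(\Delta\sqrt{nq/K}\big)\Big).$$
Choose $\Delta=c_1\min\{1,\sqrt{K/(nq)}\}$, with $c_1\le1/100$ small enough that the right side is at most $0.55\,\bar Q$.

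By Markov's inequality, the sum is at most $0.8\,\bar Q$ with probability at least $1/4$. This remains true for some fixed $v$. On that event, (17) gives $W_v(h)\le0.84\,\bar Q$. The theorem now follows from (16) and (13). ∎

### A.7 Proof of Theorem 5

Use labels $1,1'$ of size one and labels $2,2'$ of size two. For $z\in\{\delta,4\delta\}$, give the labels $1,1',2,2'$ the arrival rates
$$\tfrac13+z-2\delta,\qquad2\delta,\qquad\tfrac13-z-\delta,\qquad\delta,$$
respectively. The total rate is $2/3$, the load is $1-z$, and $\lambda\mathbb ES^2=5/3+O(\delta)$. Let $f$ be the static order $1'\succ2\succ1\succ2'$, and let $f'$ be the static order $2'\succ1\succ2\succ1'$.

Apply Lemma 1 under either rule. The top two labels hold mean work $O(1)$. The top three hold $5/(6(z+2\delta))+O(1)$, and all four hold $5/(6z)+O(1)$.

At most one job of each label is partly served. The mean number of jobs of a label is therefore its mean work divided by its size, up to an error of at most one. It follows that
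$$\lambda T(f)=\frac5{12z}\Big(1+\frac z{z+2\delta}\Big)+O(1),\qquad\lambda T(f')=\frac5{12z}\Big(2-\frac z{z+2\delta}\Big)+O(1).$$
As $\delta\to0$, we have $T(f')/T(f)\to5/4$ for $z=\delta$, and $T(f)/T(f')\to5/4$ for $z=4\delta$.

The two job laws differ only in the probabilities of labels $1$ and $2$. These probabilities are bounded away from zero and differ by $O(\delta)$, so the Kullback–Leibler divergence between the laws is $O(\delta^2)$. For $n\le c\delta^{-2}$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. Under one of the two laws, the learner therefore selects the worse rule with probability at least $1/4$. ∎
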